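\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Type}{\mathtt{type}}
\newcommand{\Kind}{\mathtt{kind}}
\newcommand{\sig}{\mathcal{S}}
\newcommand{\ctx}{\ \mathrm{ctx}}
\newcommand{\sh}{{\uparrow}}
\newcommand{\mv}[1]{{?_{#1}}}
\newcommand{\dec}[1]{\ulcorner #1\urcorner}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\of}{\mathit{of}}
\newcommand{\tm}{\mathit{term}}
\newcommand{\ty}{\mathit{type}}
\newcommand{\proj}{\mathit{proj}}
\newcommand{\whr}{\mathit{whr}}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\;\textsc{#3}}

\title{A Herbrand Model for Dependent Type Inference and Term Synthesis:\\
Soundness of the Corrected Refinement Calculus}
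\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farka, Komendantskaya and Hammond translate type inference and term synthesis for LF into first-order Horn clauses. Their main theorem says that the answers of proof-relevant resolution are sound. We give a short and complete proof of it, after correcting misprints in the definitions, which we list. We read every equality predicate as untyped $\beta\eta$-conversion, and every typing predicate as LF typing up to that conversion. This reading is a Herbrand model of the program, so soundness can be checked one clause at a time. The only outside results used are the Church--Rosser theorem and normalisation of the simply typed $\lambda$-calculus. Over a well-formed signature and context we obtain more than the original statement: the computed answer is itself a solution, and no solution has to be assumed to exist.
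\end{abstract}

\section{Introduction}

Typing rules can be run as logic programs. With de Bruijn indices this is so even for dependent types, where the rule for application becomes the first-order clause
\[
\tm(M\,N,B,\Gamma)\leftarrow \tm(M,\Pi A.B',\Gamma)\land \tm(N,A',\Gamma)\land \eq(A,A')\land B'[N]\equiv B .
\]
Farka, Komendantskaya and Hammond (2018), henceforth FKH, use such clauses for \emph{refinement}, the task of filling in the missing types and subterms of an LF term. A signature is turned into a program, and an incomplete term into a goal. Resolution returns a substitution, which supplies the missing types, and proof terms, which supply the missing subterms. Their main result (Theorem~2) states that, if the problem has a solution, then the computed answer can be instantiated to one.

FKH outline a proof by simultaneous induction on two derivations, the typing derivation of a solution and the resolution derivation. They do not give the cases. In this paper, we show that the two derivations need not be related at all. It is enough to give the predicates a meaning under which each clause is true.

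\subsection*{Overview of the Proof by Means of an Example}

Our running example is the problem $g\,(f\,\mv a)$ over the signature
\[
b:\Type,\quad p:\Pi b.\Type,\quad c:b,\quad d:b,\quad f:\Pi b.\,p\,0,\quad g:\Pi (p\,c).\,b .
\]
Apart from trivial atoms, its goal is
\begin{equation}\label{goal}\tag{I}
\begin{split}
&\tm(\mv a,\mv A,\cdot)\land \eq(\Pi b.\,p\,0,\ \Pi\mv A.\mv B)\land \mv B[\mv a]\equiv\mv C\\
&\qquad{}\land \eq(\Pi(p\,c).\,b,\ \Pi\mv C.\mv D)\land \mv D[f\,\mv a]\equiv\mv E .
\end{split}
\end{equation}
The expected answer has $\mv a=c$ and $\mv B=p\,0$. However, the equality clauses perform reduction without checking types. So there is also an answer with $\mv a=c$ and $\mv B=p\,((\lambda b.1)\,(c\,c))$, which is ill-formed. A reflexivity clause even equates a divergent term with itself, although LF's algorithmic equality does not. The predicates therefore cannot simply denote the LF judgements they are named after.

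Every equation that the program derives does hold in the \emph{untyped} $\lambda$-calculus, and we take this as the meaning of equality. We take $\tm(M,A,\Gamma)$ to mean that, if $\Gamma$ is well-formed, then $M$ has some LF type convertible to $A$. Nothing is required of $A$ itself, so ill-formed intermediate types do no harm. The only rule that then needs an argument is application, and that argument takes place among simple types.

\subsection*{Contributions}

Our results concern the calculus of FKH with the corrections of Section~\ref{sec:corr}.
\begin{enumerate}
\item We prove their soundness theorem by exhibiting a model. We need no substitution, subject reduction or context conversion lemma for dependent typing, and neither symmetry nor transitivity of algorithmic equality.
\item We show that, over a well-formed signature and context, every computed answer is already a solution, and that the computed type is correct up to conversion.
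\end{enumerate}
Sections~\ref{sec:lf} and~\ref{sec:ref} recall the definitions. The whole proof is in Section~\ref{sec:sound}. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:concl} concludes.

\section{Nameless LF}\label{sec:lf}

\begin{definition}[Syntax]
Indices $\iota,j$ are natural numbers, with successor $\sigma$. Kinds, types and terms are
\[
L::=\Type\mid\Pi A.L\qquad A,B::=\alpha\mid A\,M\mid\Pi A.B\qquad M,N::=c\mid\iota\mid\lambda A.M\mid M\,N .
\]
A signature $\sig$ is a list of declarations $c:A$ and $\alpha:L$. A context $\Gamma$ is a list of types.
\end{definition}

We let $X,Y$ range over all three classes, $U,V,W$ over types and kinds, $k$ over constants, and $s$ over $\{\Type,\Kind\}$. A rule or clause written with these letters stands for all its grammatical readings.

Shifting and substitution are the usual operations. The index $\iota\sh^j$ is $\iota$ if $\iota<j$, and $\iota+1$ otherwise. The term $\iota[N/j]$ is $\iota$, $N$ or $\iota-1$ according as $\iota<j$, $\iota=j$ or $\iota>j$. Both operations fix constants and $\Type$ and commute with application. For $Q\in\{\lambda,\Pi\}$,
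\[
(QA.X)\sh^j=Q\,A\sh^j.\,X\sh^{\sigma j},\qquad (QA.X)[N/j]=Q\,A[N/j].\,X[N\sh^0/\sigma j].
\]
We write $X\sh$ and $X[N]$ when $j=0$. \emph{Erasure} maps types to simple types $\tau$, and kinds to simple kinds:
\[
\alpha^-=\alpha,\qquad (A\,M)^-=A^-,\qquad(\Pi A.U)^-=A^-\to U^-,\qquad s^-=s .
\]
It extends entrywise to signatures and contexts. Shifting and substitution do not change the erasure of a type or kind. We use $\Delta$ for lists of simple types.

\begin{definition}[Algorithmic Equality]
Weak head reduction rewrites $(\lambda A.M)\,N\,N_1\cdots N_n$ to $M[N]\,N_1\cdots N_n$. The judgements $\Delta\vdash M\Leftrightarrow N:\tau$ and $\Delta\vdash A\rightleftharpoons B:\Type$ are generated as follows. The context is $\Delta$ where it is not shown.
\begin{itemize}
\item[(E1)] $M\Leftrightarrow N:\tau$ if this holds after a weak head step in $M$ or in $N$.
\item[(E2)] $M\Leftrightarrow N:\tau_1\to\tau_2$ if $\Delta,\tau_1\vdash M\sh\,0\Leftrightarrow N\sh\,0:\tau_2$.
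\item[(E3)] $h\,M_1\cdots M_n\Leftrightarrow h\,N_1\cdots N_n:\tau$ if $\sig^-$ or $\Delta$ gives the constant or index $h$ the type $\tau_1\to\dots\to\tau_n\to\tau$, and $M_i\Leftrightarrow N_i:\tau_i$ for all $i$.
\item[(E4)] $\alpha\,M_1\cdots M_n\rightleftharpoons\alpha\,N_1\cdots N_n:\Type$ if $\sig^-$ gives $\alpha$ the kind $\tau_1\to\dots\to\tau_n\to\Type$, and $M_i\Leftrightarrow N_i:\tau_i$ for all $i$.
\item[(E5)] $\Pi A.B\rightleftharpoons\Pi A'.B':\Type$ if $A\rightleftharpoons A':\Type$ and $\Delta,A^-\vdash B\rightleftharpoons B':\Type$.
\end{itemize}
\end{definition}

In (E3) and (E4) we have unfolded the structural rules of FKH, which take one argument at a time.

\begin{definition}[Well-formedness]
Leaving $\sig$ implicit, the typing rules are
\begin{gather*}
\rul{\Gamma\ctx\quad k:U\in\sig}{\Gamma\vdash k:U}{con}\qquad
\rul{\Gamma,A\ctx}{\Gamma,A\vdash 0:A\sh}{zero}\qquad
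\rul{\Gamma\vdash\iota:A}{\Gamma,B\vdash\sigma\iota:A\sh}{succ}\\[1ex]
\rul{\Gamma\vdash A:\Type\quad\Gamma,A\vdash U:s}{\Gamma\vdash\Pi A.U:s}{prod}\qquad
\rul{\Gamma\vdash A:\Type\quad\Gamma,A\vdash M:B}{\Gamma\vdash\lambda A.M:\Pi A.B}{abs}\\[1ex]
\rul{\Gamma\ctx}{\Gamma\vdash\Type:\Kind}{ty}\qquad
\rul{\Gamma\vdash X:\Pi A.U\quad\Gamma\vdash N:A'\quad\Gamma^-\vdash A\rightleftharpoons A':\Type}{\Gamma\vdash X\,N:U[N]}{app}
\end{gather*}
A signature is well-formed if its constants are distinct and each declaration $k:U$ satisfies $\cdot\vdash U:s$ over the earlier declarations. We have $\cdot\ctx$ if $\sig$ is well-formed, and $\Gamma,A\ctx$ if $\Gamma\ctx$ and $\Gamma\vdash A:\Type$.
\end{definition}

\section{Refinement by Resolution}\label{sec:ref}

\subsection{Problems, Goals and Programs}

A \emph{refinement problem} is a term that may contain term-level and type-level metavariables. The signature contains none. A \emph{solution} is an assignment to the metavariables that makes the term well-formed.

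Metavariables also serve as logic variables. There are logic variables for indices, terms, types, kinds and contexts. Substitutions $\theta,\zeta$ respect these sorts and act by first-order replacement. We write $\theta'\theta$ for $\theta$ followed by $\theta'$. A \emph{grounding} maps every variable to an object without metavariables. Groundings exist, since each sort has such an object.

The atoms are $\top$, $X\sh^j\equiv Y$, $X[N/j]\equiv Y$, $\whr(M,N)$, and two further groups.
\begin{itemize}
\item The \emph{typing atoms} are $\tm(M,A,\Gamma)$, $\ty(A,L,\Gamma)$ and $\proj(\iota,A,\Gamma)$. Their first argument is the \emph{subject}. We write $\of(X,U,\Gamma)$ for either of the first two.
\item The \emph{equality atoms} use four predicates $\eq^a_t$, $\eq^s_t$, $\eq_T$, $\eq_K$. After the two objects compared, they carry a context and possibly a type or kind. The proof never inspects these further arguments, so we write all four as $\eq(X,Y)$.
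\end{itemize}

\begin{definition}[Goals]
The judgement $\Gamma;X\vdash(G\mid U)$ is given by the following rules, in which newly introduced metavariables are fresh.
\begin{gather*}
\rul{k:U\in\sig}{\Gamma;k\vdash(\top\mid U)}{r-con}\qquad
\rul{}{\Gamma;\mv x\vdash(\of(\mv x,\mv U,\Gamma)\mid\mv U)}{r-meta}\\[1ex]
\rul{}{\Gamma,A;0\vdash(A\sh\equiv\mv C\mid\mv C)}{r-zero}\qquad
\rul{\Gamma;\iota\vdash(G\mid A)}{\Gamma,B;\sigma\iota\vdash(G\land A\sh\equiv\mv C\mid\mv C)}{r-succ}\\[1ex]
\rul{\Gamma;A\vdash(G_1\mid L_1)\qquad\Gamma,A;B\vdash(G_2\mid L_2)}
{\Gamma;\Pi A.B\vdash(G_1\land G_2\land\eq(L_1,\Type)\land\eq(L_2,\Type)\mid\Type)}{r-prod}\\[1ex]
\rul{\Gamma;A\vdash(G_1\mid L)\qquad\Gamma,A;M\vdash(G_2\mid B)}
{\Gamma;\lambda A.M\vdash(G_1\land G_2\land\eq(L,\Type)\mid\Pi A.B)}{r-abs}\\[1ex]
\rul{\Gamma;X\vdash(G_1\mid U)\qquad\Gamma;N\vdash(G_2\mid A)}
{\Gamma;X\,N\vdash(G_1\land G_2\land\eq(U,\Pi A.\mv V)\land\mv V[N]\equiv\mv W\mid\mv W)}{r-app}
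\end{gather*}
In \textsc{r-meta}, a term-level metavariable $\mv x$ also labels its atom. All other atoms get fresh labels.
\end{definition}

\begin{definition}[Program]\label{def:prog}
The program $P_\sig$ consists of the fact $\top$ and three groups of clauses. We omit the question marks on their variables. The \emph{typing clauses} are
\begin{align*}
\kappa_k&:\ \of(k,U,\Gamma)\leftarrow\qquad\text{for each }k:U\in\sig\\
\kappa_0&:\ \proj(0,A',(\Gamma,A))\leftarrow A\sh\equiv A'\\
\kappa_\sigma&:\ \proj(\sigma\iota,A',(\Gamma,B))\leftarrow\proj(\iota,A,\Gamma)\land A\sh\equiv A'\\
\kappa_{\mathrm{proj}}&:\ \tm(\iota,A,\Gamma)\leftarrow\proj(\iota,A,\Gamma)\\
\kappa_\Pi&:\ \ty(\Pi A.B,\Type,\Gamma)\leftarrow\ty(A,\Type,\Gamma)\land\ty(B,\Type,(\Gamma,A))\\
\kappa_\lambda&:\ \tm(\lambda A.M,\Pi A.B,\Gamma)\leftarrow\ty(A,\Type,\Gamma)\land\tm(M,B,(\Gamma,A))\\
\kappa_{\mathrm{elim}}&:\ \of(X\,N,V,\Gamma)\leftarrow\of(X,\Pi A.U,\Gamma)\land\tm(N,A',\Gamma)\land\eq(A,A')\land U[N]\equiv V .
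\end{align*}
The \emph{equality clauses} are those of FKH, together with clauses for kinds. All we need to know is that each, in our abbreviated notation, is an instance of one of the following:
\[
\begin{array}{l@{\qquad}l}
\eq(X,X)\leftarrow & \eq(X\,M,Y\,N)\leftarrow\eq(X,Y)\land\eq(M,N)\\
\eq(M,N)\leftarrow\eq(M,N) & \eq(\Pi A.U,\Pi B.V)\leftarrow\eq(A,B)\land\eq(U,V)\\
\eq(M,N)\leftarrow\eq(N,M) & \eq(M,N)\leftarrow\whr(M,M')\land\eq(M',N)\\
\eq(\sigma\iota,\sigma j)\leftarrow\eq(\iota,j) & \eq(M,N)\leftarrow\whr(N,N')\land\eq(M,N')\\
\whr(M\,N,M'\,N)\leftarrow\whr(M,M') & \whr((\lambda A.M)\,N,M')\leftarrow M[N]\equiv M'\\
\multicolumn{2}{l}{\eq(M,N)\leftarrow M\sh\equiv M'\land N\sh\equiv N'\land\eq(M'\,0,N'\,0).}
\end{array}
\]
The \emph{operation clauses} state, in relational form, the equations of Section~\ref{sec:lf} for shifting and substitution in constants, $\Type$, applications and binders, and the following valid equations for indices:
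\begin{gather*}
\iota\sh^0=\sigma\iota,\qquad 0\sh^{\sigma j}=0,\qquad(\sigma\iota)\sh^{\sigma j}=\sigma(\iota\sh^j),\\
0[N/0]=N,\qquad 0[N/\sigma j]=0,\qquad(\sigma\iota)[N/0]=\iota,\qquad(\sigma\iota)[N\sh/\sigma j]=(\iota[N/j])\sh .
\end{gather*}
For instance, the last one becomes $(\sigma\iota)[N'/\sigma j]\equiv M'\leftarrow N\sh\equiv N'\land\iota[N/j]\equiv M\land M\sh\equiv M'$.
\end{definition}

\subsection{From Resolution to a Refinement}

\begin{definition}[Proof-Relevant Resolution]\label{def:res}
Let $\kappa:H\leftarrow F_1\land\dots\land F_n$ be a clause of a program $P$, possibly renamed, and let $F$ be an atom with $\theta F=\theta H$. The rule of resolution is
\[
\dfrac{P\vdash^{\theta'}\delta_1:\theta F_1\quad\cdots\quad P\vdash^{\theta'}\delta_n:\theta F_n}{P\vdash^{\theta'\theta}\kappa\,\delta_1\cdots\delta_n:F}.
\]
We write $P\vdash^\theta_RG$ if each atom $F$ of $G$ has a proof term $\delta$ with $P\vdash^\theta\delta:F$, and $R$ maps each label to the proof term of an atom bearing it.
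\end{definition}

\begin{definition}[Computed Refinement]\label{def:dec}
Proof terms of typing atoms are decoded by
\begin{gather*}
\dec{\kappa_k}=k,\qquad\dec{\kappa_0\,\delta}=0,\qquad\dec{\kappa_\sigma\,\delta_1\delta_2}=\sigma\dec{\delta_1},\qquad\dec{\kappa_{\mathrm{proj}}\,\delta}=\dec\delta,\\
\dec{\kappa_Q\,\delta_1\delta_2}=Q\dec{\delta_1}.\dec{\delta_2}\quad(Q\in\{\lambda,\Pi\}),\qquad
\dec{\kappa_{\mathrm{elim}}\,\delta_1\delta_2\delta_3\delta_4}=\dec{\delta_1}\,\dec{\delta_2}.
\end{gather*}
The refinement $(\theta,\dec R)$ replaces each type-level metavariable $\mv A$ by $\theta(\mv A)$, and each term-level metavariable $\mv a$ by $\dec{R(\mv a)}$.
\end{definition}

\subsection{Corrections to the Printed Calculus}\label{sec:corr}

Apart from notation, we depart from the arXiv text of FKH as follows. The numbers and clause names in this list are theirs.
\begin{enumerate}
\item Definitions 2 and 3 are replaced by the standard de Bruijn operations. As printed, they turn $\Pi$ into $\lambda$, misplace a shift, fail to lower free indices, and apply $\sigma$ to arbitrary terms. The clauses $\kappa_{\text{substgt}}$ and $\kappa_{\text{substpred}}$ are changed to match.
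\item Weak head reduction keeps the argument of an application (Figure 4), and equality of products does not shift the codomains (Figure 8). Here we follow their clauses $\kappa_{\text{whrh}}$ and $\kappa_{\text{eqTintro}}$.
\item The clauses $\kappa_{\text{T-intro}}$ and $\kappa_{\text{t-intro}}$ check the body in the context $\Gamma,A$, and $\kappa_{\text{proj}}$ concludes a $\tm$ atom. Here we follow their typing rules.
\item The subject of the atom in \textsc{r-t-meta} is $\mv a$ itself, as in their Example 2. Figure 9 has a fresh $\mv{a'}$ there.
\item Malformed atoms in $\kappa_{\text{eqtexp}}$ and $\kappa_{\text{substintro}}$ are repaired. In Definition 13 each proof symbol gets one argument per premise of its clause, and an undefined arrow accent is dropped.
\end{enumerate}
We have also supplied clauses that FKH leave out: the typing facts for type constants, the clauses for kinds, and the operations on constants under binders. These only add resolution derivations. Our results hold for every $P\subseteq P_\sig$, so they do not depend on the additions.

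\begin{example}[Why Corrections Are Needed]
The printed $\kappa_{\text{t-intro}}$ would give $\lambda b.0$ the type $\Pi b.b'$ in the context $(\cdot,b')$, for any base type $b'$. With the printed \textsc{r-t-meta}, the first atom of goal~\eqref{goal} would be $\tm(\mv{a'},\mv A,\cdot)$. It could be resolved by $\kappa_d$ while the other atoms are resolved with $\mv a=c$. Decoding would give $g\,(f\,d)$, which is ill-formed and has no metavariable left to instantiate, although the problem has a solution. So the theorem would be false.
\end{example}

\section{A Herbrand Model and Soundness}\label{sec:sound}

We use two classical facts about the pure $\lambda$-calculus, in which constants count as free variables.
\begin{itemize}
\item[(CR)] Both $\beta$-reduction and $\beta\eta$-reduction are confluent on untyped terms (Barendregt 1984, Chapter 3). Hence $\beta$-normal forms are unique, and $\beta\eta$-convertible terms have a common $\beta\eta$-reduct.
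\item[(SN)] A simply typable term has no infinite $\beta$-reduction sequence (Tait 1967; Girard et al.\ 1989, Chapter 6).
\end{itemize}

\subsection{Typing up to Conversion}

In this subsection $\sig$ is well-formed and objects contain no metavariables.

\begin{definition}[Untyped Conversion]
Let $|M|$ be the untyped term obtained by deleting the type labels of the abstractions in $M$. We put $M\approx N$ if $|M|=_{\beta\eta}|N|$. On types and kinds, $\approx$ is generated by $\alpha\approx\alpha$ and $\Type\approx\Type$, together with $A\,M\approx B\,N$ and $\Pi A.U\approx\Pi B.V$ whenever corresponding components are related.
\end{definition}

Thus $\approx$ is an equivalence relation, and related types or kinds have the same shape and the same erasure. Shifting and substitution preserve $\approx$, because they commute with $|\cdot|$ and preserve $\beta\eta$-conversion.

To pass from $\approx$ to algorithmic equality we need only simple types. Let $\upsilon$ be a simple type, a simple kind or $\Kind$. The \emph{simple typing} judgement $\Delta\Vdash X:\upsilon$ classifies constants and indices according to $\sig^-$ and $\Delta$. It also has the axiom $\Delta\Vdash\Type:\Kind$ and the rules
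\[
\dfrac{\Delta\Vdash X:\tau\to\upsilon\quad\Delta\Vdash N:\tau}{\Delta\Vdash X\,N:\upsilon}\qquad
\dfrac{\Delta,A^-\Vdash M:\tau}{\Delta\Vdash\lambda A.M:A^-\to\tau}\qquad
\dfrac{\Delta\Vdash A:\Type\quad\Delta,A^-\Vdash U:s}{\Delta\Vdash\Pi A.U:s}.
\]
It satisfies \emph{weakening}: $\Delta\Vdash X:\upsilon$ implies $\Delta,\tau\Vdash X\sh:\upsilon$. It also satisfies \emph{substitution}: $\Delta,\tau\Vdash X:\upsilon$ and $\Delta\Vdash N:\tau$ imply $\Delta\Vdash X[N]:\upsilon$. Both follow by the usual induction on $X$ at an arbitrary depth, since the operations do not change $A^-$. A judgement in the empty context remains valid in any context and over any larger signature.

\begin{lemma}[Erasure]\label{lem:erase}
Suppose $\Gamma\vdash X:U$. Then (a) $\Gamma^-\Vdash X:U^-$, and (b) if $X$ is a term or a type, then $\Gamma^-\Vdash U:s$, where $s$ is $\Type$ or $\Kind$ respectively.
\end{lemma}

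\begin{proof}
(a) Each typing rule erases to a rule of simple typing. For \textsc{app}, note that $A\rightleftharpoons A'$ implies $A^-=A'^-$, by (E4) and (E5).

(b) We use induction on the derivation. For \textsc{con} and \textsc{zero}, the declaration used is well-formed, so we apply (a) to it and weaken. For \textsc{succ}, we weaken the induction hypothesis. For \textsc{prod}, the classifier is $\Type$. For \textsc{abs}, we use (a) for $A$ and the induction hypothesis for $B$. For \textsc{app}, the induction hypothesis gives $\Gamma^-,A^-\Vdash U:s$ and (a) gives $\Gamma^-\Vdash N:A^-$, so substitution applies.
\end{proof}

The next lemma follows the method of Coquand (1991) and Goguen (2005).

\begin{lemma}[From Conversion to Algorithmic Equality]\label{lem:alg}
\leavevmode
\begin{itemize}
\item[(a)] If $\Delta\Vdash M:\tau$, $\Delta\Vdash N:\tau$ and $M\approx N$, then $\Delta\vdash M\Leftrightarrow N:\tau$.
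\item[(b)] If $\Delta\Vdash A:\Type$, $\Delta\Vdash B:\Type$ and $A\approx B$, then $\Delta\vdash A\rightleftharpoons B:\Type$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (SN) and (CR), $|M|$ has a unique $\beta$-normal form. Let $w(M)$ count each $\lambda$ in it twice, and each occurrence of a constant or index once. We use induction on $w(M)+w(N)$.

Weak head reduction preserves simple types, $w$ and $\approx$, and it terminates by (SN). By (E1) we may therefore assume that each of $M$ and $N$ is either an abstraction or \emph{neutral}, that is, a constant or index applied to zero or more arguments.

Suppose that at least one is an abstraction, so that $\tau=\tau_1\to\tau_2$. The terms $M\sh\,0$ and $N\sh\,0$ are convertible and have type $\tau_2$ in $\Delta,\tau_1$. Passing from $M$ to $M\sh\,0$ lowers $w$ by $2$ if $M$ is an abstraction, since the result reduces to the body of $M$. It raises $w$ by $1$ if $M$ is neutral. The same holds for $N$. So the sum decreases, and the induction hypothesis and (E2) apply.

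Otherwise $M=h\,M_1\cdots M_n$ and $N=h'\,N_1\cdots N_m$. A neutral term can be $\beta\eta$-reduced only inside its arguments. Hence (CR) gives $h=h'$, $n=m$ and $M_i\approx N_i$. The simple type of $h$ determines a common type $\tau_i$ for $M_i$ and $N_i$. Since $w(M_i)<w(M)$ and $w(N_i)<w(N)$, the induction hypothesis and (E3) apply.

(b) We use induction on $A$. A simply typed product cannot be applied, so $A$ is either $\alpha\,M_1\cdots M_n$ or a product, and $B$ has the same shape. In the first case the simple kind of $\alpha$ determines the types of the arguments on both sides, and we use (a) and (E4). In the second case the two domains have the same erasure, and we use the induction hypothesis twice and (E5).
\end{proof}

\begin{definition}[Typing up to Conversion]
For a term or type $X$, we write $\Gamma\models X:U$ if $\Gamma\ctx$ implies that $\Gamma\vdash X:U'$ for some $U'\approx U$.
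\end{definition}

\begin{lemma}[Closure]\label{lem:closure}
The relation $\models$ is closed under \textsc{con} and \textsc{zero} without their context premises, under \textsc{succ}, \textsc{abs} and \textsc{prod} (for $s=\Type$), and under
\[
\rul{\Gamma\models X:U\quad U\approx V}{\Gamma\models X:V}{conv}\qquad
\rul{\Gamma\models X:\Pi A.U\quad\Gamma\models N:A}{\Gamma\models X\,N:U[N]}{elim}.
\]
\end{lemma}

\begin{proof}
Assume that the context of the conclusion is well-formed; then so are its prefixes. The cases \textsc{con} and \textsc{zero} are the LF rules themselves. The case \textsc{succ} holds because shifting preserves $\approx$, and \textsc{conv} because $\approx$ is transitive.

For \textsc{abs} and \textsc{prod}, note that only $\Type$ is related to $\Type$. The first premise thus gives $\Gamma\vdash A:\Type$, and so $\Gamma,A\ctx$. The second premise now gives $\Gamma,A\vdash M:B'$ with $B'\approx B$, or $\Gamma,A\vdash B:\Type$, and the LF rule applies.

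For \textsc{elim}, the premises give $\Gamma\vdash X:\Pi A_1.U_1$ and $\Gamma\vdash N:A_2$, where $A_1\approx A\approx A_2$ and $U_1\approx U$. By Lemma~\ref{lem:erase}(b), both $A_1$ and $A_2$ have the simple kind $\Type$ in $\Gamma^-$. By Lemma~\ref{lem:alg}(b), $\Gamma^-\vdash A_1\rightleftharpoons A_2:\Type$. Hence \textsc{app} gives $\Gamma\vdash X\,N:U_1[N]$, and $U_1[N]\approx U[N]$.
\end{proof}

\subsection{The Model}

We continue to assume that $\sig$ is well-formed, up to and including Theorem~\ref{thm:main}.

\begin{definition}[Truth]
The atom $\top$ is true. For the other ground atoms,
\begin{itemize}
\item $\of(X,U,\Gamma)$ and $\proj(X,U,\Gamma)$ are true when $\Gamma\models X:U$;
\item $\eq(X,Y)$ and $\whr(X,Y)$ are true when $X\approx Y$;
\item $X\sh^j\equiv Y$ and $X[N/j]\equiv Y$ are true when $Y$ is the result of the operation.
\end{itemize}
\end{definition}

\begin{lemma}[Programs]\label{lem:model}
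If a ground instance of a clause of $P_\sig$ has a true body, then it has a true head.
\end{lemma}

\begin{proof}
The operation clauses state valid equations.

The equality clauses other than the last hold because $\approx$ is an equivalence that contains $\beta$-reduction and is preserved by application, products and shifting (recall that $\sigma\iota=\iota\sh$). For the last, $M\sh\,0\approx N\sh\,0$ gives
\[
|M|=_\eta\lambda.|M\sh\,0|=_{\beta\eta}\lambda.|N\sh\,0|=_\eta|N| .
\]

The clauses $\kappa_k$, $\kappa_0$, $\kappa_\sigma$, $\kappa_\Pi$ and $\kappa_\lambda$ are the rules \textsc{con}, \textsc{zero}, \textsc{succ}, \textsc{prod} and \textsc{abs} of Lemma~\ref{lem:closure}. The head and body of $\kappa_{\mathrm{proj}}$ mean the same. Finally, $\kappa_{\mathrm{elim}}$ is \textsc{conv}, applied to $N$, followed by \textsc{elim}.
\end{proof}

\begin{lemma}[Goals]\label{lem:goal}
If $\Gamma;X\vdash(G\mid U)$ and a grounding $\zeta$ makes every atom of $G$ true, then $\zeta\Gamma\models\zeta X:\zeta U$.
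\end{lemma}

\begin{proof}
We use induction on the construction of $G$, with the rules of Lemma~\ref{lem:closure}. For \textsc{r-meta}, the claim is the truth of the atom. For \textsc{r-con}, \textsc{r-zero} and \textsc{r-succ}, we use \textsc{con}, \textsc{zero} and \textsc{succ}. For \textsc{r-prod} and \textsc{r-abs}, the equality atoms force the kinds in the premises to become $\Type$, and we use \textsc{prod} and \textsc{abs}. For \textsc{r-app}, the new atoms say that $\zeta U\approx\Pi\,\zeta A.\,\zeta\mv V$ and $\zeta\mv W=(\zeta\mv V)[\zeta N]$. We apply \textsc{conv} to $\zeta X$ and then \textsc{elim}.
\end{proof}

\begin{lemma}[Answers]\label{lem:answer}
Let $P\subseteq P_\sig$ and $P\vdash^{\theta_0}\delta:F$. Then (a) $\zeta\theta_0F$ is true for every grounding $\zeta$, and (b) if $F$ is a typing atom with subject $X$, then $\theta_0X=\dec\delta$.
\end{lemma}

\begin{proof}
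We use induction on the derivation. In the notation of Definition~\ref{def:res}, $\theta_0=\theta'\theta$ and $\theta_0F=\theta_0H$.

(a) The atoms $\zeta\theta_0F_i$ are true by the induction hypothesis, so $\zeta\theta_0H$ is true by Lemma~\ref{lem:model}.

(b) By the induction hypothesis, each typing atom $\theta_0F_i$ has the subject $\dec{\delta_i}$. Each typing clause builds the subject of its head from the subjects in its body exactly as Definition~\ref{def:dec} builds $\dec\delta$ from the $\dec{\delta_i}$.
\end{proof}

\begin{theorem}[Computed Answers Are Solutions]\label{thm:main}
In the calculus of Sections~\ref{sec:lf} and~\ref{sec:ref}, let $\sig$ and $\Gamma$ be well-formed. Suppose that $\Gamma;M\vdash(G\mid A)$ and $P\vdash^\theta_RG$, where $P\subseteq P_\sig$. Then $(\theta,\dec R)M=\theta M$, and this term is well-formed in $\Gamma$. More precisely, for every grounding $\zeta$ there is a type $A'\approx\zeta\theta A$ with $\Gamma\vdash\theta M:A'$.
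\end{theorem}

\begin{proof}
Goal construction visits every metavariable of $M$ and makes it the subject of an atom of $G$. By Lemma~\ref{lem:answer}(b), $\theta$ maps the metavariable to the decoded proof term of any such atom. Hence $(\theta,\dec R)M=\theta M$. Decoded proof terms contain no metavariables, so neither does $\theta M$.

By Lemma~\ref{lem:answer}(a), the grounding $\zeta\theta$ makes $G$ true. Lemma~\ref{lem:goal} gives $\Gamma\models\theta M:\zeta\theta A$. As $\Gamma$ is well-formed, this is the claim.
\end{proof}

\begin{corollary}[Soundness; Theorem 2 of FKH]
In the same calculus, let $M$ be a refinement problem over any signature $\sig$. Suppose that $\cdot\,;M\vdash(G\mid A)$ and $P\vdash^\rho_RG$, where $P\subseteq P_\sig$. If $M$ has a solution, then there are solutions $(\rho',R')$ and $(\rho'',R'')$ such that $(\rho',R')M$ is well-formed and
\[
(\rho'',R'')\bigl((\rho,\dec R)M\bigr)=(\rho',R')M .
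\]
\end{corollary}

\begin{proof}
Every typing derivation contains a premise of the form $\Gamma\ctx$. So the existence of a solution implies that $\sig$ is well-formed. By Theorem~\ref{thm:main}, we may take the computed refinement for $(\rho',R')$ and the identity for $(\rho'',R'')$.
\end{proof}

\begin{example}[The Two Answers]
Both answers to goal~\eqref{goal} described in the introduction have $R(\mv a)=\kappa_c$ and give the well-formed term $g\,(f\,c)$. The second proposes the ill-formed type $\mv C=p\,((\lambda b.c)\,(c\,c))$ for $f\,c$. This type is convertible to $p\,c$, so $\cdot\models f\,c:\mv C$ holds. The LF derivation built by Lemma~\ref{lem:closure} uses only $p\,c$.
\end{example}

\section{Related and Future Work}\label{sec:rel}

The calculus and the soundness statement are due to FKH, who build on the proof-relevant resolution of Fu and Komendantskaya (2017). Their proof is an outline of three sentences, so a comparison has to be one of structure and not of length. They induct jointly on a resolution derivation and on the typing derivation of a solution. Here the assumed solution serves only to show that the signature is well-formed, and resolution derivations are examined only in Lemma~\ref{lem:answer}, whose proof involves no LF rule. Farka develops the approach further in his doctoral thesis and in Farka (2021). We have not been able to consult these texts, and our comparison is with the 2018 paper.

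Proving a logic program correct by checking that a specification is a model of its clauses is the method of Clark (1979). Drabent (2016) explains the value of specifications that only approximate the least model, as ours does. Lemma~\ref{lem:goal} has the usual form of a soundness lemma for constraint generation; see Mazzoli and Abel (2016) for dependent types. Felty and Miller (1990) and Snow et al.\ (2010) prove the correctness of different translations of LF, into hereditary Harrop formulae.

Erasure to simple types goes back to Harper et al.\ (1993). Algorithmic equality is due to Harper and Pfenning (2005), and its weak form for types to Urban et al.\ (2011). Both papers prove completeness by a Kripke logical relation. The idea of Lemma~\ref{lem:alg}, to derive completeness of a conversion algorithm from confluence and normalisation by a measure on normal forms, belongs to Coquand (1991) and Goguen (2005). Liu and Weirich (2026) give a recent untyped treatment that covers surjective pairing. Our contribution is the choice of model, which reduces the soundness of refinement to the simply typed case of that idea.

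Some normalisation result is implicit in the theorem itself. Add $e:\Pi b.\Pi(p\,0).b$ to the running signature, and consider the solvable problem $e\,\mv x\,\mv y$. For any closed simply typed term $t$ of type $b$, built without $p$, $f$, $g$ and $e$, resolution admits the answer $\mv x=t$, $\mv y=f\,t$, using the reflexivity clause to compare $t$ with itself. Soundness then gives $t\Leftrightarrow t:b$, so $t$ has a weak head normal form.

We make no claim about completeness or termination of resolution, and the proof has not been mechanised. These are natural next steps.

\section{Conclusion}\label{sec:concl}

With its misprints corrected, the refinement program of FKH has a simple Herbrand model: equality is untyped conversion, and typing is LF typing up to that conversion. Their soundness theorem follows by checking clauses and goal rules against this model. Over a well-formed signature and context, the same check shows that every computed answer is a finished solution.

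\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Barendregt, H. P. 1984. \emph{The Lambda Calculus: Its Syntax and Semantics}, revised ed. North-Holland.
\item Clark, K. L. 1979. Predicate logic as a computational formalism. Tech.\ Rep.\ 79/59, Imperial College, London.
\item Coquand, T. 1991. An algorithm for testing conversion in type theory. In \emph{Logical Frameworks}. Cambridge University Press.
\item Drabent, W. 2016. Correctness and completeness of logic programs. \emph{ACM Trans.\ Comput.\ Log.} 17, 3. arXiv:1412.8739.
\item Farka, F. 2021. slepice: Towards a verified implementation of type theory in type theory. In \emph{LOPSTR 2020}. Springer.
\item Farka, F., Komendantskaya, E., and Hammond, K. 2018. Proof-relevant Horn clauses for dependent type inference and term synthesis. \emph{Theory Pract.\ Log.\ Program.} 18, 3--4, 484--501. arXiv:1804.11250.
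\item Felty, A. and Miller, D. 1990. Encoding a dependent-type $\lambda$-calculus in a logic programming language. In \emph{CADE 1990}. LNAI 449. Springer.
\item Fu, P. and Komendantskaya, E. 2017. Operational semantics of resolution and productivity in Horn clause logic. \emph{Formal Aspects Comput.} 29, 3.
\item Girard, J.-Y., Lafont, Y., and Taylor, P. 1989. \emph{Proofs and Types}. Cambridge University Press.
\item Goguen, H. 2005. Justifying algorithms for $\beta\eta$-conversion. In \emph{FoSSaCS 2005}. Springer.
\item Harper, R., Honsell, F., and Plotkin, G. 1993. A framework for defining logics. \emph{J. ACM} 40, 1.
\item Harper, R. and Pfenning, F. 2005. On equivalence and canonical forms in the LF type theory. \emph{ACM Trans.\ Comput.\ Log.} 6, 1.
\item Liu, Y. and Weirich, S. 2026. Algorithmic conversion with surjective pairing: A syntactic and untyped approach. In \emph{POPL 2026}.
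\item Mazzoli, F. and Abel, A. 2016. Type checking through unification. arXiv:1609.09709.
\item Snow, Z., Baelde, D., and Nadathur, G. 2010. A meta-programming approach to realizing dependently typed logic programming. In \emph{PPDP 2010}. arXiv:1005.4379.
\item Tait, W. W. 1967. Intensional interpretations of functionals of finite type I. \emph{J. Symb.\ Log.} 32, 2.
\item Urban, C., Cheney, J., and Berghofer, S. 2011. Mechanizing the metatheory of LF. \emph{ACM Trans.\ Comput.\ Log.} 12, 2. arXiv:0804.1667.
\end{list}

\end{document}
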